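# Exact convergence rates of the boundary-distance method for box-constrained nonlinear semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Komatsu and Yamashita extended the boundary-distance scaling of Coleman and Li to the matrix box $O\preceq X\preceq I$. Their search direction has a component, absent in the vector case, that preserves feasibility but is orthogonal to the gradient. We determine the cost of this component. In the worst case, the method needs $\Theta(\epsilon^{-3/2})$ iterations to pass its stopping test. For convex objective functions it needs $\Theta(\epsilon^{-1})$ iterations, and the objective error after $k$ iterations is $\Theta(k^{-1/2})$. Strong convexity and strict complementarity do not improve these orders: both are attained in the projection of a fixed $3\times3$ matrix onto the box, a problem on which diagonal initial points give linear convergence. The upper bounds use the squared distance to the center of the box as a second merit function.

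**Keywords:** Semidefinite programming, Box constraint, Affine scaling, Worst-case complexity

**AMS Classification:** 90C22, 90C30, 90C60.

## 1 Introduction

We consider the problem
$$\min\ f(X)\quad\text{subject to}\quad X\in\mathcal F:=\{X\in\mathbb S^n: O\preceq X\preceq I\},\tag{1}$$
where $\mathbb S^n$ is the space of real symmetric matrices of order $n$. The function $f$ is twice continuously differentiable near $\mathcal F$, and its Hessian is Lipschitz continuous on $\mathcal F$.

For diagonal $X$, (1) is a problem with simple bounds. Coleman and Li [5] treated such problems by scaling each partial derivative according to the distance to the bound toward which it pushes. Methods of this type are locally fast at regular solutions. For example, Hager, Mair and Zhang [7] proved linear convergence of a first-order affine-scaling method under strict complementarity and second-order sufficiency. Heinkenschloss, Ulbrich and Ulbrich [10] studied the slowdown that occurs without strict complementarity.

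For the matrix problem, Xu, Sun and Qi [16] gave a feasible direction method, and Komatsu and Yamashita [12] constructed an analogue $D(X)$ of the Coleman–Li direction. The method of [12] stops when $N(X)=\langle\nabla f(X)\,|\,D(X)\rangle$ is less than a threshold $\epsilon$. It is proved there that $N(X^k)\to0$, and that the iterates converge if $f$ is strongly convex. Complexity bounds have since been obtained for barrier methods for nonconvex conic problems [1, 6, 9]. They do not cover this method, for which we know of no published rate.

The direction has the form $D=A+\gamma B$. The matrix $A$ is the scaled gradient. The matrix $B$ is orthogonal to the gradient and vanishes when $X$ and $\nabla f(X)$ commute. It keeps the step feasible, but it also adds curvature along the search line and so shortens the step. We ask how many iterations this costs.

The middle column of the table gives the answer. The other columns contain elementary bounds, explained at the ends of Sections 3.2 and 4.1.

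| | From the decrease estimate in [12] | Exact worst case | Commuting case |
|---|---|---|---|
| Iterations until $N<\epsilon$ | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-3/2})$ | $O(\epsilon^{-1})$ |
| Objective error, convex $f$ | $O(k^{-1/3})$ | $\Theta(k^{-1/2})$ | $O(k^{-1})$ |
| Objective error, a fixed $3\times3$ projection | $O(k^{-1/3})$ | $\Theta(k^{-1/2})$ | linear |

The problem in the last row is an instance of the first test function of [12]. Its Hessian is the identity and its solution is strictly complementary. Even on this problem, the method can be slower than the $O(1/k)$ rate that the Frank–Wolfe method guarantees for every smooth convex function [11].

Lower bounds caused by zigzagging go back to Canon and Cullum [3]. The closest construction to ours is that of Halbey et al. [8], who select an oscillating trajectory to prove an $\Omega(k^{-2})$ bound for the Frank–Wolfe method on a ball. Our nonconvex example also uses a long winding valley. Such valleys are an established tool for lower bounds in fixed dimension [14, 17], and the fractal version we need follows an idea of Whitney [15].

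Section 2 recalls the method and introduces the second merit function. Section 3 proves the upper bounds, and Section 4 constructs the examples that attain them. Section 5 lists some remaining questions.

### 1.1 Notation and preliminaries

We write $\langle X\,|\,Y\rangle=\operatorname{Trace}(XY)$. The Frobenius, spectral and trace norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The relation $u\asymp v$ means that $u/v$ lies between two positive constants.

Let $M_1,M_2,M_3$ be positive upper bounds on $\mathcal F$ for $\|\nabla f\|_2$, the operator norm of $\nabla^2f$, and the Lipschitz constant of $\nabla^2 f$. The last two refer to the Frobenius norm.

For $X\in\mathcal F$, put $G=\nabla f(X)$ and $\gamma=\|G\|_2$. Let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $G$ for its positive and nonpositive eigenvalues. We define
$$g(X)=\max_{Y\in\mathcal F}\langle G\,|\,X-Y\rangle,\qquad \delta(X)=f(X)-\min_{\mathcal F}f .$$
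Both are at most $nM_1$. The point $X$ is stationary exactly when $g(X)=0$, and $\delta\le g$ if $f$ is convex. We often omit the argument $X$. A subscript $k$ denotes evaluation at the iterate $X^k$.

## 2 The method and a second merit function

Put $W_+=\Pi_+X\Pi_+$ and $W_-=\Pi_-(I-X)\Pi_-$. Written without a choice of eigenvectors, the quantities of [12] are
$$A=W_+^{1/2}GW_+^{1/2}+W_-^{1/2}GW_-^{1/2},\qquad B=\Pi_+X\Pi_-+\Pi_-X\Pi_+,$$
$$D=A+\gamma B,\qquad N=\langle G\,|\,D\rangle .$$
By [12, Lemma 2.2], $X-tD\in\mathcal F$ for $0\le t\le1/\gamma$ whenever $N>0$.

**Algorithm 2.1** ([12]). Choose $X^0\in\mathcal F$, $\Delta_0>0$, $\epsilon\ge0$, $0<\mu_1<\mu_2<1$ and $0<\eta_1<1<\eta_2$. For $k=0,1,\dots$, perform the following steps.

1. Stop if $N_k<\epsilon$ or $N_k=0$.
2. With $S_k=D_k/\|D_k\|_F$, let $\alpha_k$ minimize
$$q_k(\alpha)=f_k-\alpha\langle G_k\,|\,S_k\rangle+\tfrac12\alpha^2\langle S_k\,|\,\nabla^2f(X^k)\,|\,S_k\rangle$$
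over $0\le\alpha\le\min\{\|D_k\|_F/\gamma_k,\ \Delta_k\}$.
3. Compute $r_k=(f_k-f(X^k-\alpha_kS_k))/(f_k-q_k(\alpha_k))$. If $r_k\ge\mu_1$, the iteration is *successful* and $X^{k+1}=X^k-\alpha_kS_k$. Otherwise $X^{k+1}=X^k$.
4. Set $\Delta_{k+1}=\eta_1\Delta_k$ if $r_k<\mu_1$, $\Delta_{k+1}=\eta_2\Delta_k$ if $r_k>\mu_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

We have made explicit the usual trust-region requirement $\mu_2<1$. The first lemma refines estimates from [12, Section 3].

**Lemma 2.2.** *For $X\in\mathcal F$,*
$$g=\|A\|_*,\qquad g^2/n\le\|A\|_F^2\le N\le\gamma g,\qquad \|D\|_F^2=\|A\|_F^2+\gamma^2\|B\|_F^2 .$$

**Proof:** The matrices $A_\pm=W_\pm^{1/2}GW_\pm^{1/2}$ have orthogonal ranges, and $A_+\succeq O\succeq A_-$. The maximum defining $g$ is attained at $Y=\Pi_-$. Hence
$$g=\langle G\,|\,W_+\rangle-\langle G\,|\,W_-\rangle=\|A\|_*\le\sqrt n\,\|A\|_F.$$
With respect to $\Pi_\pm$, the matrices $G$ and $A$ are block diagonal and $B$ is block off-diagonal. This gives the formula for $\|D\|_F^2$, and also $N=\langle G\,|\,A\rangle\le\gamma g$. Finally, $O\preceq W_\pm\preceq I$ implies
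$$\langle G\,|\,A_\pm\rangle=\|W_\pm^{1/4}GW_\pm^{1/4}\|_F^2\ge\|A_\pm\|_F^2 .\qquad\square$$

Thus $N$ controls $A$, but it does not control $B$. However, a move along $-B$ brings $X$ closer to the center of the box, so $B$ cannot be large for too long. To quantify this, we use
$$\Phi(X)=\|X-\tfrac12I\|_F^2\in[0,n/4].$$

**Lemma 2.3.** *If $X\in\mathcal F$, $N>0$ and $0\le t\le1/\gamma$, then*
$$\frac t\gamma\|D\|_F^2\le 3tg+\Phi(X)-\Phi(X-tD).$$

**Proof:** We have $\langle X-\frac12I\,|\,B\rangle=\|B\|_F^2$. Since $\|X-\frac12I\|_2\le\frac12$, Lemma 2.2 gives $|\langle X-\frac12I\,|\,A\rangle|\le g/2$. Therefore
$$\begin{aligned}\Phi(X)-\Phi(X-tD)&\ge-tg+2t\gamma\|B\|_F^2-t^2\|D\|_F^2\\&\ge-tg+\frac{2t}\gamma\big(\|D\|_F^2-\|A\|_F^2\big)-\frac t\gamma\|D\|_F^2 .\end{aligned}$$
The claim follows from $\|A\|_F^2\le\gamma g$. $\square$

## 3 Convergence rates

In this section, $K$ denotes a positive constant that may change from line to line. It depends only on $n,M_1,M_2,M_3,\Delta_0,\mu_1,\mu_2,\eta_1,\eta_2$. We first count the successful iterations in a range of indices, and then derive the rates.

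### 3.1 The number of successful iterations

Put $t_k=\alpha_k/\|D_k\|_F$ and $\pi_k=N_k/\|D_k\|_F=\langle G_k\,|\,S_k\rangle$. Since $\|D\|_F\le2\sqrt nM_1$,
$$N_k/K\le\pi_k\le\sqrt nM_1.\tag{2}$$

**Lemma 3.1.** *At every iteration,*
$$f_k-q_k(\alpha_k)\ge\tfrac12\alpha_k\pi_k=\tfrac12t_kN_k,\qquad |r_k-1|\le\frac{\min\{2M_2\alpha_k,\ M_3\alpha_k^2/3\}}{\pi_k}.$$

**Proof:** The quadratic $q_k$ satisfies $q_k'(0)=-\pi_k$ and $q_k'(\alpha_k)\le0$, which gives the first inequality. By Taylor's theorem,
$$|f(X^k-\alpha_kS_k)-q_k(\alpha_k)|\le\min\{M_2\alpha_k^2,\ M_3\alpha_k^3/6\}.$$
Dividing by the first inequality gives the second. $\square$

Let $\sigma(i,j)$ be the number of successful iterations $k$ with $i\le k<j$.

**Lemma 3.2.** *Let $j\ge1$ and suppose that $N_k\ge\epsilon>0$ for all $k<j$. Then, for $0\le i\le j$,*
$$\sigma(i,j)\le K\big(\epsilon^{-1}+\epsilon^{-3/2}(f_i-f_j)\big),\tag{3}$$
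$$j\le K\big(\sigma(0,j)+\epsilon^{-1}\big).\tag{4}$$

**Proof:** Note that $\epsilon\le N_0\le nM_1^2$. Put $\kappa=(1-\mu_2)/(2M_2)$. By Lemma 3.1, $\alpha_k<\kappa\pi_k$ implies $r_k>\mu_2$. The radius is therefore reduced only when $\Delta_k\ge\kappa\pi_k$, and (2) gives
$$\Delta_k\ge\epsilon/K\qquad(k\le j).\tag{5}$$
Together with $\Delta_j\le\Delta_0\eta_2^{\sigma(0,j)}\eta_1^{j-\sigma(0,j)}$, this proves (4). This part of the argument is standard [4].

For (3), put $U=\epsilon^{-1}+\epsilon^{-3/2}(f_i-f_j)$, and let all sums run over the successful iterations in $[i,j)$. Lemma 3.1 gives
$$\sum t_kN_k\le\frac2{\mu_1}(f_i-f_j).\tag{6}$$
By Lemma 2.2, $g_k\le\sqrt{n/\epsilon}\,N_k$. When we sum Lemma 2.3, the values of $\Phi$ telescope. Hence
$$\sum\frac{\alpha_k}{\pi_k}=\sum\frac{t_k\|D_k\|_F^2}{N_k}\le\frac{M_1}\epsilon\Big(\frac n4+3\sum t_kg_k\Big)\le KU.\tag{7}$$

By (6), at most $K(f_i-f_j)/\epsilon\le KU$ of these iterations have $t_k=1/\gamma_k$. By (7), at most $KU$ have $\alpha_k\ge\kappa\pi_k$. Call the remaining successful iterations *short*. An interior minimizer of $q_k$ is at least $\pi_k/M_2$. A short iteration therefore satisfies
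$$\alpha_k=\Delta_k<\kappa\sqrt nM_1,\qquad\Delta_{k+1}=\eta_2\Delta_k .$$

Divide the successful iterations in $[i,j)$ into maximal runs of consecutive indices. The radius does not decrease within a run. If a run starts at $l$ and has $J\ge1$ short iterations, then $\eta_2^{J-1}\Delta_l\le\kappa\sqrt nM_1$. In particular, $J\le K/\Delta_l$. For $l=i$, this is at most $K/\epsilon$ by (5).

If $l>i$, iteration $l-1$ is unsuccessful, so $X^l=X^{l-1}$ and $\Delta_l=\eta_1\Delta_{l-1}$. Each $\alpha_k$ is the minimum of $\Delta_k$ and a number depending only on $X^k$. Hence $\alpha_l\ge\eta_1\alpha_{l-1}$. Lemma 3.1 and $r_{l-1}<\mu_1$ now give
$$\pi_l=\pi_{l-1}\le K\alpha_{l-1}^2\le K\alpha_l\Delta_l .$$
Thus $J\le K\alpha_l/\pi_l$. Summing over the runs and using (7), we find at most $KU$ short iterations. $\square$

### 3.2 Nonconvex and convex objective functions

**Theorem 3.3.** *For $0<\epsilon\le1$, Algorithm 2.1 stops within $K\epsilon^{-3/2}$ iterations. If $f$ is convex, it stops within $K\epsilon^{-1}$ iterations. Moreover, for convex $f$ and any $\epsilon\ge0$, every iterate satisfies*
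$$\delta_k\le K(k+1)^{-1/2}.$$

**Proof:** The first statement follows from (3) with $i=0$, from (4), and from $f_0-f_j\le nM_1$.

Let $f$ be convex. Then $N_k\ge g_k^2/n\ge\delta_k^2/n$, and $\delta_k$ is nonincreasing. For $\beta>0$, the indices with $\beta<\delta_k\le2\beta$ form an interval, and $N_k\ge\beta^2/n$ holds up to the end of this interval. By (3), the interval contains at most $K\beta^{-2}$ successful iterations.

Suppose that $k\geq1$ and $\delta_k>\beta$. Summing the last bound over $\beta,2\beta,4\beta,\dots$ gives $\sigma(0,k)\le K\beta^{-2}$. Then (4) gives $k\le K\beta^{-2}$. Since also $\delta_0\le nM_1$, the bound on $\delta_k$ follows.

Finally, suppose that $N_k\ge\epsilon$ for all $k<j$. By the bound just proved, either $j\le K/\epsilon$, or there is $i\le\min\{j,K/\epsilon\}$ with $\delta_i\le\sqrt\epsilon$. In the second case, (3) gives $\sigma(i,j)\le K/\epsilon$, and (4) gives $j\le K/\epsilon$. $\square$

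The constant $M_3$ was used only to count short iterations. Without it, every run with $l>i$ still has $\alpha_l\ge\eta_1\kappa\pi_l$. There are then at most $KU$ runs, each with $O(\log(1/\epsilon))$ short iterations. So for a general $C^2$ function, (3) holds with an additional logarithmic factor.

For comparison, suppose that $\pi_k\ge\pi$ and $N_k\ge\epsilon$ for all $k<j$. Then $\Delta_k\ge\pi/K$, and each successful iteration decreases $f$ by at least $\min\{\pi^2,\epsilon\}/K$. The estimates of [12] give $\pi=\epsilon/K$. If every $X^k$ commutes with $G_k$, then $B_k=O$ and Lemma 2.2 gives $\pi=\sqrt\epsilon$. The same counting, with $\log(1/\epsilon)$ retained in place of $\epsilon^{-1}$ in the proof of (4), yields the polynomial bounds in the outer columns of the table.

## 4 Worst-case examples

We show that all three bounds of Theorem 3.3 are attained, for any fixed $\Delta_0,\mu_1,\mu_2,\eta_1,\eta_2$. Throughout this section,
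$$a=\tfrac37,\qquad c=\tfrac47 .$$
In both examples, the entry $X_{23}$ changes sign at every iteration. Its normalized square $h$ is an unstable variable, which we keep near $1$ by a standard nested-interval argument.

**Lemma 4.1.** *Let $\mathcal B_k$ $(0\le k\le J\le\infty)$ be subsets of $\mathbb S^n$. Let $T$ be a continuous map on their union, and let $h$ be a continuous real function on these sets and their images. Let $\tau>0$, and suppose that for $k<J$ and $X\in\mathcal B_k$:*

*(a) if $|h(TX)-1|\le3\tau$, then $TX\in\mathcal B_{k+1}$;*

*(b) if $h(X)=1\pm3\tau$, then $\mp(h(TX)-1)>3\tau$.*

*Then every path in $\mathcal B_0$ from $\{h=1-3\tau\}$ to $\{h=1+3\tau\}$ contains a point $X$ with $T^kX\in\mathcal B_k$ for all integers $k\le J$.*

**Proof:** Suppose that $T^k$ maps a closed subpath continuously into $\mathcal B_k$, and that $h\circ T^k$ takes the two values $1\pm3\tau$ at its ends. By (b), $h\circ T^{k+1}$ crosses $[1-3\tau,1+3\tau]$ along this subpath. On a smaller closed subpath, it stays in this interval and takes the two extreme values at the ends. By (a), $T^{k+1}$ maps the smaller subpath into $\mathcal B_{k+1}$. The nested subpaths have a common point. $\square$

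### 4.1 A projection problem of order three

Let
$$f(X)=\tfrac12\|X-C\|_F^2,\qquad C=\operatorname{diag}(-a,a,c).\tag{8}$$
The solution is $X^*=\operatorname{diag}(0,a,c)$, and $\nabla f(X^*)=\operatorname{diag}(a,0,0)$. Strict complementarity holds, since $X^*+\nabla f(X^*)\succ O$ and $X^*\prec I$.

We introduce coordinates $s,y_1,\dots,y_4,h$ by
$$\begin{aligned}X_{12}&=sX_{22},&X_{22}&=a+a(16y_1-3)s^2,&X_{33}&=c-16ay_2s^2,\\X_{11}&=s^2X_{22}+128ay_3s^4,&X_{13}&=y_4s^3-7sX_{23},&X_{23}^2&=24hs^2(4ams^2)^2 .\end{aligned}$$
The sign of $X_{23}$ is arbitrary, and we use the abbreviations
$$m=4y_1+4y_2-1,\qquad p=\sqrt{(y_3+h)/2},\qquad R=2y_1^2+2y_2^2+2p^2+p .$$

**Lemma 4.2.** *Let $y_1,y_2,y_3,h\in[\frac12,\frac32]$ and $|y_4|\le1$, and let $s>0$ be sufficiently small. Then $O\prec X\prec I$, and $G$ is nonsingular. Put $t=N/\|D\|_F^2$. With absolute constants in all error terms,*
$$\delta=2a^2s^2+O(s^4),\qquad N=128a^3Rs^4+O(s^5),\qquad t=\frac{56R}{h}s^2+O(s^3).\tag{9}$$
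*The coordinates of $X^+=X-tD$ satisfy*
$$\begin{aligned}s^+&=s+O(ts^3),\\y_i^+&=y_i+at\,(h-y_i+O(s))\qquad(i=1,2,3),\\y_4^+&=y_4-t\,(y_4+O(s)),\\h^+&=h\Big(1-\frac{2R}{hm}\Big)^2+O(s).\end{aligned}\tag{10}$$

**Proof:** Put $w=(1,-s,0)^T$ and $z=128ay_3s^4$. Then
$$Xw=(z,\,0,\,O(s^3))^T,\qquad w^TXw=z.\tag{11}$$
The Schur complement of $X_{22}$ in $X$ has diagonal entries $z$ and $c+O(s^2)$ and off-diagonal entry $O(s^3)$. Hence $X\succ O$. Since $X=X^*+O(s)$, we also have $X\prec I$ and $\gamma=a+O(s)$. The first formula in (9) follows from $\delta=aX_{11}+\frac12\|X-X^*\|_F^2$.

*Step 1: the projector $\Pi_-$.* The leading $2\times2$ block $G'$ of $G=X-C$ has trace $a+O(s^2)$ and determinant $a^2(16y_1-4)s^2+O(s^4)$. It is positive definite, with inverse $O(s^{-2})$. Since $G_{33}<0$, the matrix $G$ has two positive eigenvalues and one negative eigenvalue $-\lambda$.

Let $\nu=(\nu_1,-\theta,\nu_3)^T$ be the unit eigenvector for $-\lambda$ with $\nu_3>0$, so that $\Pi_-=\nu\nu^T$. We have
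$$(\nu_1,-\theta)^T=-\nu_3(G'+\lambda I)^{-1}(X_{13},X_{23})^T=O(s),$$
and thus $\nu_3=1+O(s^2)$. The third, first and second rows of $G\nu=-\lambda\nu$ give, in this order,
$$\lambda=16ay_2s^2+O(s^4),\qquad\nu_1=s\theta-X_{13}/a+O(s^4),\qquad X_{23}=4ams^2\theta+O(s^4).\tag{12}$$
In particular, $\theta^2=24hs^2+O(s^3)$.

*Step 2: the matrix $B$.* Since $\Pi_+G\Pi_-=O$, we may replace $X$ by $C$ in the definition of $B$. Thus
$$B_{ij}=(C_{ii}+C_{jj}-2\nu^TC\nu)\,\nu_i\nu_j,\qquad\nu^TC\nu=c-\tfrac17\theta^2-\nu_1^2.\tag{13}$$
This gives
$$\begin{aligned}B_{11}&=-2s^2\theta^2+O(s^5),&B_{12}&=\tfrac87s\theta^2+O(s^4),&B_{13}&=-\nu_1+O(s^4),\\B_{22}&=-\tfrac27\theta^2+O(s^4),&B_{23}&=\tfrac17\theta+O(s^3),&B_{33}&=\tfrac27\theta^2+O(s^4).\end{aligned}$$
Consequently,
$$(Bw)_2=O(s^3),\qquad w^TBw=-\tfrac{32}7s^2\theta^2+O(s^5)=-256ahs^4+O(s^5).$$

*Step 3: the matrix $W_+$.* On the plane $\nu^\perp$, this matrix has eigenvalues $\xi=a+O(s)$ and $\zeta=O(s)$. Let $e$ and $\bar e$ be corresponding unit eigenvectors. By (12), $\nu^Tw=2s\theta+O(s^3)$. Put $\widetilde w=\Pi_+w=w-(\nu^Tw)\nu$.

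From (11) and $\Pi_+X\nu=O(s)$, we get $W_+\widetilde w=O(s^3)$. Hence $e^Tw=e^T\widetilde w=O(s^3)$. Since also $e^T\nu=0$, a suitable choice of signs gives
$$e=(s+O(s^3),\ 1+O(s^2),\ O(s))^T,\qquad\bar e=w+O(s^2).$$
Expanding $\widetilde w$ in the basis $e,\bar e$ gives $\widetilde w^TX\widetilde w=\zeta(1+O(s^2))+O(s^6)$. On the other hand, (11) gives $\widetilde w^TX\widetilde w=z+4cs^2\theta^2+O(s^5)$. Therefore
$$\zeta=256ap^2s^4+O(s^5).$$
Direct substitution also gives
$$e^TGe=16ay_1s^2+O(s^4),\qquad\bar e^TGe=2as+O(s^2),\qquad\bar e^TG\bar e=a+O(s).\tag{14}$$

*Step 4: the matrix $A$.* We have $W_+^{1/2}=\sqrt\xi\,ee^T+\sqrt\zeta\,\bar e\bar e^T$ and $W_-=(a+O(s))\nu\nu^T$. Up to a factor $1+O(s)$ in each of the four scalar coefficients,
$$A=16a^2y_1s^2\,ee^T+32a^2ps^3\,(e\bar e^T+\bar ee^T)+256a^2p^2s^4\,\bar e\bar e^T-16a^2y_2s^2\,\nu\nu^T .$$
Taking the inner product with $G$ and using (12) and (14) gives the formula for $N$. We also read off
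$$A_{13}=O(s^4),\qquad A_{23}=O(s^3),\qquad Aw=O(s^3),\qquad w^TAw=256a^2p^2s^4+O(s^5).$$

*Step 5: the update.* Adding $\gamma B$ to $A$, we obtain
$$\begin{aligned}D_{22}&=16a^2(y_1-h)s^2+O(s^3),&D_{33}&=16a^2(h-y_2)s^2+O(s^3),\\D_{23}&=\tfrac17a\theta+O(s^2),&D_{13}+7sD_{23}&=y_4s^3+O(s^4),\\(Dw)_2&=O(s^3),&w^TDw&=128a^2(y_3-h)s^4+O(s^5).\end{aligned}$$
All entries of $D$ other than $D_{23}=D_{32}$ are $O(s^2)$. Thus $\|D\|_F^2=\frac{48}{49}a^2hs^2+O(s^3)$, which gives the formula for $t$.

Since $(Xw)_2=0$ and $z=X_{11}-X_{12}^2/X_{22}$, we have the exact identities
$$s^+=s-\frac{t(Dw)_2}{X^+_{22}},\qquad z^+=z-t\,w^TDw-\frac{t^2(Dw)_2^2}{X_{22}^+}.$$
These identities and the estimates for $D$ give the first three lines of (10). Finally, by (12),
$$\frac{X_{23}^+}{X_{23}}=1-\frac t{28ms^2}+O(s)=1-\frac{2R}{hm}+O(s).$$
Both $s$ and $m$ change by factors $1+O(s^2)$, so the last line of (10) follows. $\square$

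**Theorem 4.3.** *For problem (8), there are initial points $O\prec X^0\prec I$ arbitrarily close to $X^*$ from which Algorithm 2.1 with $\epsilon=0$ satisfies, as $k\to\infty$,*
$$\delta_k\asymp k^{-1/2},\qquad\|X^k-X^*\|_F\asymp k^{-1/4},\qquad N_k\asymp k^{-1}.$$
*From each such point, the algorithm with a small threshold $\epsilon>0$ takes $\Theta(\epsilon^{-1})$ iterations.*

**Proof:** At $y_1=y_2=y_3=h=1$, we have $R=m=7$ and $dR-dm=\frac54(dy_3+dh)$. For small $\tau$, let $|y_i-1|\le4\tau$ $(i=1,2,3)$ and $|h-1|\le3\tau$. Linearizing the last line of (10) gives
$$h^+-1=-\tfrac{16}7(h-1)+\tfrac57(y_3-1)+O(\tau^2+s).\tag{15}$$

Choose first $\tau>0$ and then $s_0>0$ sufficiently small. Let $\mathcal B$ be the set defined by these bounds on $y_1,y_2,y_3,h$ together with
$$|y_4|\le1,\qquad0<s\le s_0,\qquad\delta(X)\le a^2s_0^2 .$$
The map $TX=X-tD$ is continuous on $\mathcal B$, because $G$ is nonsingular there.

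We verify the conditions of Lemma 4.1 with $\mathcal B_k=\mathcal B$ and $J=\infty$. For $i\le3$, (10) expresses $y_i^+$ as a convex combination of $y_i$ and $h+O(s)$. Hence $|y_i^+-1|\le4\tau$. In the same way, $|y_4^+|\le1$. The step is an exact line search, so
$$\delta(TX)=\delta(X)-\tfrac12tN<\delta(X).\tag{16}$$
By (9), the bound on $\delta$ forces $s\le\frac34s_0$, and therefore $0<s^+\le s_0$. This proves (a).

If $h=1\pm3\tau$, then (15) gives
$$\mp(h^+-1)\ge\tfrac{48}7\tau-\tfrac{20}7\tau-O(\tau^2+s_0)>3\tau.$$
This proves (b).

Fix a sufficiently small $s$, admissible values of $y_1,\dots,y_4$, and the sign of $X_{23}$. Varying $h$ over $[1-3\tau,1+3\tau]$ gives a path in $\mathcal B$. Lemma 4.1 provides a point $X^0$ on this path whose whole $T$-orbit lies in $\mathcal B$.

This orbit is the sequence generated by the algorithm. Indeed, $f$ is quadratic, so $r_k=1$ and $\Delta_k\ge\Delta_0$. On $\mathcal B$ we have $t=O(s^2)<1/\gamma$ and $t\|D\|_F=O(s^3)<\Delta_0$. Thus neither upper bound on the step is active.

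By (9) and (16), $\delta_k-\delta_{k+1}\asymp s_k^6\asymp\delta_k^3$. Since $\delta_k$ is small, it follows that $\delta_{k+1}^{-2}-\delta_k^{-2}\asymp1$. Hence $\delta_k\asymp k^{-1/2}$. The remaining statements follow from $\|X^k-X^*\|_F\asymp s_k$ and $N_k\asymp s_k^4$. $\square$

Padding $C$ and $X^0$ with zeros extends the example to every $n\ge3$.

In contrast, suppose that $X^0$ is diagonal, as is the point $\frac12I$ used in the experiments of [12]. All iterates are then diagonal, $B=O$, and
$$N\ge X_{11}(X_{11}+a)^2+a(X_{22}-a)^2+a(X_{33}-c)^2\ge a\delta .$$
Since $\|D\|_F^2\le N$ and $\Delta_k\ge\Delta_0$, the numbers $t_k$ are bounded away from zero. Lemma 3.1 then gives linear convergence.

### 4.2 A nonconvex problem of fixed order

We now attach an oscillating block to a function with a long, gently sloping valley. The valley is built from two classical results.

*Assouad's embedding theorem* [2], applied to the real line, gives a map $\omega_0$ from $\mathbb R$ into some Euclidean space with $|\omega_0(u)-\omega_0(u')|\asymp|u-u'|^{1/3}$.

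*Whitney's extension theorem* [13, Chapter VI, Theorem 4] is used in the following form. Let values, gradients and Hessians, all bounded by $M$, be prescribed on a closed subset of $\mathbb R^d$. Suppose that for any two points $x,x'$ of the set and $j=0,1,2$, the $j$th derivative of the quadratic Taylor polynomial at $x$, evaluated at $x'$, differs from the prescribed one by at most $M|x-x'|^{3-j}$. Then the data extend to a $C^2$ function on $\mathbb R^d$ whose gradient, Hessian and Hessian Lipschitz constant are at most $C_dM$.

Call a diagonal matrix *admissible* if its diagonal entries lie in $[\frac14,\frac34]$. The implied constants below are independent of $\rho$.

**Lemma 4.4.** *There are an integer $d$ and a constant $c_0>0$ with the following property. For every small $\rho>0$, there exist $\varphi\in C^2(\mathbb R^d)$ and a set $E_\rho\subset[\frac14,\frac34]^d$ containing $x^0=(\frac12,\dots,\frac12)$ such that:*

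*(a) $\varphi(x^0)=0$, and the gradient, Hessian and Hessian Lipschitz constant of $\varphi$ are $O(1)$;*

*(b) on $E_\rho$, $|\nabla\varphi|\asymp\rho^2$ and $\nabla^2\varphi=O(\rho)$;*

*(c) if $x\in E_\rho$, $|\varphi(x)|\le c_0$, $\Lambda$ is admissible and $0\le t\le1$, then $x-t\Lambda\nabla\varphi(x)\in E_\rho$.*

**Proof:** Convolve $\omega_0$ with a smooth, compactly supported probability density. The result is at bounded distance from $\omega_0$, and each of its derivatives of positive order is bounded. It satisfies the same two-sided estimate for $|u-u'|\ge u_0$, if $u_0$ is large.

Append the coordinates $\cos(u/u_0)$ and $\sin(u/u_0)$, and translate. We obtain a smooth curve $\omega:\mathbb R\to\mathbb R^d$ with bounded derivatives, $\omega(0)=0$, and
$$|\omega(u)-\omega(u')|\asymp\min\{|u-u'|,\ |u-u'|^{1/3}\}.\tag{17}$$

For a sufficiently small constant $b>0$, every point $z$ within distance $3b$ of the curve has a unique nearest point $\omega(u(z))$. Indeed, (17) confines the minimizers of $|z-\omega(u)|^2$ to an interval of length $O(b)$, on which this function is strongly convex.

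Put $v(z)=z-\omega(u(z))$. The implicit function theorem, applied to $v^T\omega'=0$, shows that $u(z)$ is smooth with bounded derivatives of orders one to three. It also gives
$$\nabla u=\frac{\omega'}{|\omega'|^2-v^T\omega''}.$$
Thus $|\nabla u|\asymp1$ and $\nabla u\perp v$.

Let $E$ be the closed $b$-neighborhood of the curve, and put $\psi=u+L|v|^2$. Then $\nabla\psi=\nabla u+2Lv$. Fix $L$ so large that, for every admissible $\Lambda$,
$$v^T\Lambda\nabla\psi\ge\tfrac12L|v|^2-|v||\nabla u|\ge1\qquad\text{when }b/2\le|v|\le b .$$
The function $|v|^2$ has gradient $2v$ and bounded Hessian. Hence a step along $-\Lambda\nabla\psi$ from a point of $E$ stays in $E$, provided that it is shorter than a fixed constant.

On $E$, we have $|\nabla\psi|\asymp1$ and $\nabla^2\psi=O(1)$. By (17),
$$|\psi(z)-\psi(z')|=O(1+|z-z'|^3),\qquad|z|^3=O(1+|\psi(z)|).\tag{18}$$
The remainders in Whitney's theorem are therefore $O(|z-z'|^{3-j})$ on $E$. For $|z-z'|\le b$, this follows from Taylor's theorem. For $|z-z'|>b$, it follows from (18) and the bounds on $\nabla\psi$ and $\nabla^2\psi$.

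Set $E_\rho=(x^0+\rho E)\cap[\frac14,\frac34]^d$. On this set, prescribe the values and first two derivatives of $\rho^3\psi((x-x^0)/\rho)$. The scaling preserves the remainder bounds, and the values are bounded by (18). Whitney's theorem gives a function $\varphi$ satisfying (a) and (b).

In the variable $z$, the step in (c) has length $O(\rho)$, so it stays in $E$. By (18), $|x-x^0|^3=O(\rho^3+c_0)$. For small $c_0$ and $\rho$, the step also stays in $[\frac14,\frac34]^d$. $\square$

**Theorem 4.5.** *There are an integer $n$ and constants $M,c_1>0$ such that, for every sufficiently small $\epsilon>0$, some problem (1) with $M_1,M_2,M_3\le M$ has an initial point from which Algorithm 2.1 takes at least $c_1\epsilon^{-3/2}$ iterations.*

**Proof:** Take $\varphi$ from Lemma 4.4 and put $n=d+3$. Let $Y$ be the principal submatrix of $X$ with indices $2,3$, and let $x=(X_{44},\dots,X_{nn})$. Define
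$$f(X)=aX_{11}+\tfrac12\|Y-\operatorname{diag}(a,c)\|_F^2+\varphi(x).$$
By Lemma 4.4(a), we can take $M_1,M_2,M_3$ independent of $\rho$.

Consider the matrices $X=0\oplus Y\oplus\operatorname{diag}(x)$ with $\operatorname{Trace}Y=1$ and $x\in E_\rho$. For these,
$$D=0\oplus D_Y\oplus\operatorname{diag}(\Lambda\nabla\varphi),$$
where $\Lambda_{ii}=x_i$ if $\partial_i\varphi>0$ and $\Lambda_{ii}=1-x_i$ otherwise. The matrix $\Lambda$ is admissible, and $\Lambda\nabla\varphi$ is continuous in $x$. The last block contributes to $N$ the amount
$$\widehat N(x)=\sum_i\big[x_i\max\{\partial_i\varphi,0\}^2+(1-x_i)\min\{\partial_i\varphi,0\}^2\big]\asymp\rho^4 .$$
Define $s\asymp\rho$, $y$ and $h$ by
$$\widehat N=512a^3s^4,\qquad X_{22}=a+16ays^2,\qquad X_{23}^2=24hs^2(32ays^2)^2,$$
and suppose that $y,h\in[\frac12,\frac32]$. For small $\rho$, we have $X\in\mathcal F$ and $\gamma=a$.

The middle block $G_Y$ of the gradient is traceless. Its unit eigenvector $\nu=(-\theta,\sqrt{1-\theta^2})^T$ for the negative eigenvalue satisfies
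$$X_{23}=32ays^2\theta\,(1+O(s^2)),\qquad\theta^2=24hs^2+O(s^4).$$
Since $\operatorname{Trace}Y=1$, the middle block of $A$ is $(1-\nu^TY\nu)G_Y=(a+O(s^2))G_Y$. The middle block of $B$ is traceless and is given by (13) with $\nu_1=0$. Hence $D_Y$ is traceless, and
$$D_{22}=16a^2(y-h)s^2+O(s^4),\qquad D_{23}=\tfrac17a\theta+O(s^3),\qquad N=512a^3(1+y^2)s^4+O(s^6).$$
By Lemma 4.4(b), $\langle D\,|\,\nabla^2f\,|\,D\rangle=\|D_Y\|_F^2+O(\rho^5)$. The unconstrained minimizer of the quadratic model along $-D$ is therefore $TX=X-tD$, with
$$t=\frac N{\langle D\,|\,\nabla^2f\,|\,D\rangle}=\frac{224(1+y^2)}hs^2+O(s^3).$$

The map $T$ is continuous, and it preserves the block structure and $\operatorname{Trace}Y$. It changes $x$ by $O(t\rho^2)$, $\nabla\varphi$ by $O(t\rho^3)$, and $\widehat N$ by $O(t\rho^5)$. Thus $s^+=s(1+O(t\rho))$, and
$$y^+=y+at\,(h-y+O(\rho)),\qquad h^+=h\Big(1-\frac{1+y^2}{hy}\Big)^2+O(\rho).$$
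Also, $|\varphi(x^+)-\varphi(x)|\le K_1\rho^6$ for a constant $K_1$.

Fix a small $\tau>0$, and take $\rho$ sufficiently small. Put $J=\lfloor c_0/(K_1\rho^6)\rfloor$. Let $\mathcal B_k$ consist of the matrices of the above form with
$$|y-1|\le4\tau,\qquad|h-1|\le3\tau,\qquad|\varphi(x)|\le kK_1\rho^6 .$$
The formula for $y^+$, the bound on the change of $\varphi$, and Lemma 4.4(c) give condition (a) of Lemma 4.1. Condition (b) follows from
$$h^+-1=-3(h-1)+O(\tau^2+\rho).$$
Apply the lemma to the path on which $x=x^0$, $y=1$, $X_{23}>0$ and $h$ varies. We obtain $X^0$ with $T^kX^0\in\mathcal B_k$ for all $k\le J$.

Along this orbit, $t=O(\rho^2)$, $t\|D\|_F\asymp\rho^3$ and $N/\|D\|_F\asymp\rho^3$. By induction, the upper bounds on the step are inactive, Lemma 3.1 gives $r_k=1+O(\rho^3)$, and the radius does not decrease. So the algorithm follows this orbit.

For $k\le J$, we have $N_k\ge\widehat N(x^k)\ge c_2\rho^4$ with a constant $c_2>0$. Choose $\rho=(\epsilon/c_2)^{1/4}$. The algorithm then takes at least $J\asymp\epsilon^{-3/2}$ iterations. $\square$

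## 5 Conclusions and Future Directions

We have determined the worst-case orders of the boundary-distance method. It needs $\Theta(\epsilon^{-3/2})$ iterations in general and $\Theta(\epsilon^{-1})$ iterations for convex functions, and its convex objective error is $\Theta(k^{-1/2})$. The function $\Phi$ limits the total effect of the off-diagonal part of the direction. The examples show that the remaining loss is real, even at a strictly complementary solution of a perfectly conditioned problem.

Our lower bounds concern selected initial points in exact arithmetic. In Theorem 4.3, five of the six coordinates may be chosen freely in an open set, but the sixth is unstable and must be tuned. We have not proved that the slow initial points have positive measure, and the rate from a random nondiagonal initial point remains open. We have also not optimized the dependence of the constants on $n$, or the matrix order in Theorem 4.5.
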